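# Full Surplus Extraction from Samples of an Unknown Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Haghpanah, Hartline, and Kleinberg (2021) show that $m-d+1$ samples allow full surplus extraction in dominant strategies on any $m$ Crémer-McLean distributions that span a space of dimension $d$. They leave infinite sets open. We study the set of all mixtures of $d$ known distributions, with at most $N$ values per buyer. Our main result is that the number of samples needed can be finite and yet doubly exponential. For three buyers, large $d$, and $N\ge 13d$, we construct a set with a threshold $L=N^{2^{\Omega(d)}}$. With fewer than $L$ samples no mechanism guarantees a $4/N$ fraction of the surplus, while $L+3\sqrt L$ samples extract all of it. For second-price auctions with side payments, every finite requirement is at most $N^{2^{O(d)}}$, and deciding finiteness is EXPSPACE-complete. We also show that, for finite sets, the bound $m-d+1$ cannot be lowered by settling for a constant fraction of the surplus.

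## 1 Introduction

A seller who knows the joint distribution of correlated values can typically leave the buyers with no rent (Crémer and McLean, 1988). Fu et al. (2021) show that this knowledge can be replaced by a finite list of candidates and a few samples. For linearly independent candidates, one sample is enough. They read the number of samples as a measure of the information that surplus extraction requires, and they ask what happens for infinite sets of candidates.

This paper studies the question for the infinite sets closest to their model. The seller knows $d$ linearly independent distributions, say one for each market segment. She does not know the proportions in which the segments are mixed. We keep the rest of the model, including dominant strategies and interim individual rationality.

One might expect a dichotomy, in which either a modest number of samples suffices or no finite number does. For the mechanisms of Fu et al., which are second-price auctions with side payments, we confirm this in two cases. With two buyers and the Crémer-McLean condition, any finite requirement is at most $N$, the number of values per buyer. With any number of buyers and generic segments, any finite requirement is at most $N-1$.

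Our main result, Theorem 1, shows that the dichotomy fails in the worst case with three buyers. There are mixture sets on which the full surplus can be extracted, but only with a number of samples that is doubly exponential in $d$. Every distribution in these sets has full support and satisfies the Crémer-McLean condition. Below the threshold, the best guarantee is within a factor of four of one that needs neither samples nor knowledge of the set.

The lower bound applies to all mechanisms in the model. For second-price auctions with side payments it is tight, up to the constant in the top exponent. Other mechanisms can succeed where these auctions fail, and may then need a number of samples that is triply exponential in $d$, even on sets with short descriptions (Theorem 3).

The proof starts from the fact that a side payment based on $k$ samples has an expectation of degree at most $k$ in the mixture weights. We choose one buyer's beliefs so that her side payments extract her surplus exactly when they certify that a given polynomial lies in a given ideal. Such certificates can require doubly exponential degree. We then show that the absence of a certificate can cost almost all of the revenue. Individual rationality and nonnegative revenue keep every type's expected side payment bounded. A group of rare types magnifies any error in the certificate. A mechanism with too few samples must therefore charge all the common types nearly the same expected side payment at one distribution in the set.

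A simpler version of this last argument strengthens the lower bound of Fu et al. They show that $m-d$ samples may fail to extract the surplus exactly. We show that they may fail to guarantee any constant fraction of it (Proposition 1).

### 1.1 Related Works

The closest work is Fu et al. (2021). Its conference version (Fu et al., 2014) asks for either a gap between finite and infinite families, or conditions under which finitely many samples suffice. We give both for mixtures.

Albert et al. (2017) show that a sequence of candidates converging to an independent distribution defeats any finite number of samples. We borrow their idea of placing a candidate near a degenerate distribution. Our sets differ in being compact and in admitting full extraction at a finite threshold. Lopomo et al. (2018) study surplus extraction with convex sets of beliefs, without samples.

The correspondence between samples and polynomial degree is classical (Halmos, 1946). It underlies sample bounds in peer prediction (Kong, 2020, 2026; Aznag et al., 2026) and in unbiased testing (McCormack, 2025).

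Doubly exponential degrees are well known in commutative algebra. Our upper bound applies a theorem of Hermann (1926). The counter in our lower bound is a variant of the constructions of Lipton (1976) and Mayr and Meyer (1982), and we prove the properties that we need. The banded matrices used for generic sets are also classical. Our contribution is to realize arbitrary ideal membership problems as single-item auctions, and to turn the algebraic obstruction into a loss of nearly all revenue.

## 2 The Setting

One item is for sale to $n$ risk-neutral buyers with quasilinear utilities. Buyer $i$'s value lies in a finite set $V_i$ of positive numbers. Let $V=\prod_i V_i$, $N_i=|V_i|\ge2$, $M_i=|V_{-i}|$, and $N=\max_i N_i$.

The value profile $v$ is drawn from an unknown member $D$ of a known set $\mathcal F$. The seller also has $k$ independent draws $s\in V^k$ from $D$, which the buyers do not see. A mechanism specifies allocation probabilities $x_i(v,s)$ and payments $p_i(v,s)$. Throughout, mechanisms must satisfy two conditions.

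1. *Dominant strategy incentive compatibility (DSIC).* Truthful bidding is optimal for buyer $i$ at every $v_{-i}$ and $s$.
2. *Interim individual rationality (IIR).* For all $i$, $v_i$, and $D\in\mathcal F$, we have $E_D[v_ix_i-p_i\mid v_i]\ge0$.

A mechanism *guarantees a fraction* $\alpha$ if its revenue is at least $\alpha E_D[\max_i v_i]$ for every $D\in\mathcal F$. It *extracts the full surplus* if $\alpha=1$. The fraction $1/N$ needs no samples. Offer the item to the highest bidder $i$ at the larger of the second bid and a uniformly random element of $V_i$.

A *second-price auction with side payments* adds a charge $q_i(v_{-i},s)$ to each buyer's second-price payment.

**Definition 1.** $K(\mathcal F)$ is the least number of samples with which some mechanism extracts the full surplus. $K_{SP}(\mathcal F)$ is the least number for second-price auctions with side payments. Each is $\infty$ if no number suffices.

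Clearly $K\le K_{SP}$. A distribution satisfies the *Crémer-McLean condition* if, for each $i$, the conditional distributions $D(\cdot\mid v_i)$ are linearly independent. A *Crémer-McLean set* consists of such distributions. The *dimension* of a set is that of its linear span.

**Theorem 0 (Fu et al., 2021).** *A Crémer-McLean set of size $m$ and dimension $d\ge2$ has $K_{SP}\le m-d+1$. For all $2\le d\le m$, some such set has $K=m-d+1$.*

From now on all distributions have full support. Full extraction then means that the allocation is always efficient and that all interim utilities are zero.

**Definition 2.** A *mixture set* of dimension $d$ is the convex hull of $d$ linearly independent distributions. Buyer 1 is *strong* if her lowest value exceeds all values of the other buyers.

We parametrize a mixture set by an injective affine map $z\mapsto D_z$ on a full-dimensional simplex in $\mathbb R^{d-1}$. The next lemma is standard.

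**Lemma 1.** *If $z\mapsto D_z$ is affine, the expectation of any function of $k$ samples is a polynomial in $z$ of degree at most $k$. If the map is also injective, every such polynomial arises.*

*Proof.* The probability of $s$ is a product of $k$ affine functions. Under injectivity, each coordinate of $z$ is a linear function of $D_z$, because $D_z$ has total mass one. Each coordinate therefore has an unbiased estimator from one sample. Multiplying such estimators across distinct samples gives every monomial of degree at most $k$. ∎

Let $A_i(z)$ be the $N_i\times M_i$ matrix with entries $D_z(v_i,v_{-i})$. Let $u_i(z)$ be the vector with entries $\sum_{v_{-i}}D_z(v)\,(v_i-\max_{j\ne i}v_j)^+$.

**Lemma 2.** *A mixture set has $K_{SP}\le k$ if and only if, for each $i$, the system*
$$A_i(z)\,Q(z)=u_i(z)\tag{1}$$
*has a polynomial solution of degree at most $k$. If buyer 1 is strong, then $K=K_{SP}$.*

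*Proof.* Put $Q_{v_{-i}}(z)=E_s[q_i(v_{-i},s)]$. Then (1) says that buyer $i$'s interim utilities vanish, and Lemma 1 gives the first claim.

A strong buyer always wins under full extraction. By DSIC her payment does not depend on her bid, so it is the second price plus a side payment. The other buyers' payments can be set to zero. ∎

## 3 Why Approximation Does Not Save Samples

All of our lower-bound examples come from one template. We describe it here and apply it first to finite sets.

### 3.1 Beliefs from a Matrix

**Example 1.** There are three buyers with $N\ge5$ values each. Write $v$ for buyer 1's value and $w$ for the other two values. Identify $w$ with a pair $(a,a')\in\{1,\dots,N\}^2$, and let
$$B(a,a')=\frac{1+N\cdot\mathbf 1[a=a']}{2N^2}.$$

Fix a full-support distribution $\pi$ on $V_1$ and a number $\epsilon\in(0,1/2]$. Let $G(z)$ be a matrix of affine functions of $z$, with rows indexed by $V_1$ and at most $2N$ columns. Let $\|G\|$ be one plus the sum of the absolute values of its coefficients, and put $\eta=\epsilon/(4N^2\|G\|)$.

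Introduce one more parameter $t$. Assign the columns of $[\,G(z)\mid tI\,]$ to distinct profiles $w$, and choose a further profile $w^*$. Since $3N+1\le N(N-1)$, we can avoid all profiles in which buyer 2 has his top value.

The distribution $D_{t,z}$ draws $v$ from $\pi$. Given $v$, it draws $w$ from a perturbation of $B$. For each column, the perturbation moves $\eta$ times the entry in row $v$ from $w^*$ to that column's profile. Finally, let
$$\Delta_\epsilon=\Big\{(t,z):t\ge\epsilon,\ z\ge0,\ t+\sum_a z_a\le1\Big\},\qquad \mathcal F_\epsilon=\{D_{t,z}:(t,z)\in\Delta_\epsilon\}.$$

**Lemma 3.**

*(a) For $(t,z)$ in the unit cube, $D_{t,z}$ has full support and $D_{t,z}(v,w)\le(1+\epsilon)\pi(v)B(w)$. If also $t>0$, it satisfies the Crémer-McLean condition.*

*(b) For a payment $q(w,s)$ that uses $k$ samples, the vector $T$ with entries $T_v=E[q\mid v]$ has the form*
$$T(t,z)=y_*\mathbf 1+G(z)\,y+t\,y',\tag{2}$$
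*where $y_*$ and the entries of $y,y'$ are polynomials in $(t,z)$ of degree at most $k$. If $z\mapsto G(z)$ is injective, then $\mathcal F_\epsilon$ is a mixture set and every such vector arises.*

*Proof.* (a) The total absolute mass moved is at most $\epsilon/(4N^2)$, while $B(w)\ge1/(2N^2)$. This gives the first two claims.

In each row of $B$, the diagonal entry exceeds the sum of the other entries by $1/N^2$. So the marginal of $w$ remains strictly diagonally dominant, and hence nonsingular. This gives the condition for buyers 2 and 3.

If a linear combination of buyer 1's beliefs vanishes, its coefficients sum to zero, so $B$ cancels. The profiles assigned to $tI$ then show that every coefficient is zero.

(b) Let $Q_w=E_s[q(w,s)]$. Then (2) holds with $y_*=\sum_wB(w)Q_w$ and with the entries of $(y,y')$ equal to $\eta(Q_w-Q_{w^*})$, for the assigned profiles $w$. This linear map from $Q$ to $(y_*,y,y')$ is onto. If $G$ is injective, so is $(t,z)\mapsto D_{t,z}$. Now apply Lemma 1. ∎

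### 3.2 A Revenue Bound

For the approximation results we choose values as follows. Buyer 1 has $J\ge2$ *common* values $2,4,\dots,2^J$, with probabilities proportional to $2^{-1},\dots,2^{-(J-1)},2^{-(J-1)}$. Her other $N-J$ values are *rare* and lie in $(2,4)$. The values of buyers 2 and 3 lie below 2, so buyer 1 is strong. Define
$$\Phi=\max_p\,p\cdot\pi(v\ge p)+\sum_{v\text{ rare}}\pi(v)v+\max V_2+\max V_3 .$$
As the rare probabilities and the other buyers' values tend to zero,
$$\Phi/E[v]\to 2/(J+1).\tag{3}$$

Given any mechanism, let $q(w,s)=p_1(2,w,s)-2x_1(2,w,s)$, and let $T_v=E[q\mid v]$.

**Lemma 4.** *Suppose that a DSIC mechanism is IIR at $D_{t,z}$. Its revenue there is at most*
$$(1+\epsilon)\Phi+\max_{v\text{ common}}|T_v-T_2|.$$
*If that revenue is nonnegative, then $|T_v|\le C$ for all $v$, where $C$ depends only on $V$ and $\pi$.*

*Proof.* Let $p^\circ=p_1-q$. For fixed $(w,s)$, the pair $(x_1,p^\circ)$ is an incentive compatible single-buyer mechanism in which the lowest type has zero utility. Hence $0\le p^\circ\le v$, and $E_\pi[p^\circ]$ is at most the best posted-price revenue (Myerson, 1981). By Lemma 3(a),
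$$E[p^\circ]\le(1+\epsilon)\max_p\,p\cdot\pi(v\ge p).$$

IIR gives $T_2\le0$ and $T_v\le v$ for all $v$. It also bounds the other buyers' expected payments by $\max V_2+\max V_3$. Adding these bounds gives the first claim.

If revenue is nonnegative, then $\sum_v\pi(v)T_v\ge-2\Phi$. Together with $T_v\le v$, this gives the second claim. ∎

**Proposition 1.** *Let $2\le d\le m$ and $N\ge\max(5,d)$. There is a Crémer-McLean set of size $m$ and dimension $d$, for three buyers with $N$ values each, on which no mechanism with $m-d$ samples guarantees a fraction $2/N$.*

*Proof.* Take $J=N$. By (3), we can fix values with $\Phi<(2/N)E[v]$. Use Example 1 with an empty matrix $G$.

Let $k=m-d$, and fix distinct $t_1,\dots,t_{k+1}\in(1/2,1]$. The distributions $D_\epsilon,D_{t_1},\dots,D_{t_{k+1}}$ span a space of dimension two. Add $d-2$ Crémer-McLean distributions, each outside the span of its predecessors. This is possible because the condition is open.

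Suppose that, along a sequence $\epsilon\to0$, some mechanism guarantees $2/N$. Each $T_v(t)$ has degree at most $k+1$. By Lemma 4 it is bounded by $C$ at $k+2$ points, and these points stay separated. Lagrange interpolation therefore bounds its coefficients independently of $\epsilon$.

By (2), $T_v(0)$ is the same for all $v$. Thus $T_v(\epsilon)-T_2(\epsilon)=O(\epsilon)$. The revenue at $D_\epsilon$ is then at most $\Phi+O(\epsilon)$, a contradiction. ∎

## 4 Informational Requirement for Mixtures

We now state the main theorem.

**Theorem 1.** *Let $\ell\ge1$, $b\ge2$, and $N\ge4b+38\ell+8$ be integers, and let $L=b^{2^\ell}$. There is a Crémer-McLean mixture set of dimension $8\ell+7$, for three buyers with $N$ values each and buyer 1 strong, such that:*

*(a) no mechanism with fewer than $L$ samples guarantees a fraction $4/N$;*

*(b) a second-price auction with side payments extracts the full surplus with $L+3\sqrt L$ samples.*

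*If (a) is weakened to $K\ge L$, then all values and vertex probabilities can be taken to be rationals with $O(\log N)$ bits.*

Section 4.1 proves the corresponding upper bound. Sections 4.2 and 4.3 prove the theorem.

### 4.1 The Upper Bound

We use Hermann's theorem in the form given by Aschenbrenner (2004, Introduction). Let $g_0,g_1,\dots$ be polynomials of degree at most $D$ in $r$ variables over a field. If $g_0$ lies in the ideal generated by the others, then $g_0=\sum_{j\ge1} h_jg_j$ with $\deg h_j\le(2D)^{2^r}$.

**Proposition 2.** *If a mixture set of dimension $d$ has finite $K_{SP}$, then $K_{SP}\le(2N)^{2^{d+1}}$. If it is also a Crémer-McLean set for two buyers, then $K_{SP}\le N$.*

*Proof.* Introduce variables $X$ and $Y$. Encode a vector $(a_1,\dots,a_{N_i})$ as $\sum_j a_jX^{j-1}Y^{N_i-j}$. The columns of $A_i$ and the vector $u_i$ become polynomials of degree at most $N$ in $d+1$ variables.

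A solution of (1) places the encoding of $u_i$ in the ideal of the encoded columns. Conversely, all the encodings are homogeneous of the same degree in $(X,Y)$. So setting $X=Y=0$ in the multipliers of any such representation gives a solution of (1). Hermann's theorem now gives the first bound.

With two buyers, the Crémer-McLean condition makes $A_i$ square with nonzero determinant. Then $(\det A_i)\,Q=\operatorname{adj}(A_i)\,u_i$, and the right side has degree at most $N$. ∎

**Corollary 1.** *Let $d\ge15$ and $N\ge13d$. Among Crémer-McLean mixture sets of dimension at most $d$ with at most $N$ values per buyer, the largest finite value of $K_{SP}$ lies between*
$$N^{2^{d/8-3}}\quad\text{and}\quad(2N)^{2^{d+1}}.$$
*The same holds for $K$ among sets with a strong buyer.*

*Proof.* Apply Theorem 1 with $\ell=\lfloor(d-7)/8\rfloor$ and $b=\lfloor N/8\rfloor\ge\sqrt N$. Then use Proposition 2 and Lemma 2. ∎

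### 4.2 Side Payments as Certificates

Let $g_0,g_1,\dots,g_r$ be polynomials in $z$, with every variable occurring in at least one of them. Choose a finite set $\mathcal M$ of monomials that contains $1$ and every monomial of the $g_j$. We require each $\mu\ne1$ in $\mathcal M$ to have a factorization $\mu=z_a\mu'$ with $\mu'\in\mathcal M$, and we fix one such factorization.

Write $[g]\in\mathbb R^{\mathcal M}$ for the coefficient vector of $g$. Let $H(z)$ be the matrix whose columns are
$$[\mu]-z_a[\mu']\quad(\mu\ne1)\qquad\text{and}\qquad[g_1],\dots,[g_r].$$
Each $-z_a$ occurs as an entry, so $z\mapsto H(z)$ is injective. For a polynomial vector $Y$ indexed by $\mathcal M$, let $\operatorname{ev}(Y)=\sum_\mu\mu Y_\mu$.

**Lemma 5.**

*(a) If $\deg y\le k$, then $\operatorname{ev}(Hy)=\sum_{j\ge1}h_jg_j$ with $\deg h_j\le k$.*

*(b) If $\operatorname{ev}(Y)=\sum_{j\ge1}h_jg_j$, then $Y=Hy$ for a polynomial vector $y$. If moreover $Y=[g_0]$ and every $\deg(h_jg_j)\le k$, we can take $\deg y\le k$.*

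*Proof.* The map $\operatorname{ev}$ sends columns of the first kind to zero and sends $[g_j]$ to $g_j$. This proves (a).

By telescoping, $[\mu]-\mu[1]$ is a combination of columns of the first kind, with multipliers of degree less than $\deg\mu$. Hence $Y-\operatorname{ev}(Y)[1]$ is a combination of these columns for every $Y$. Both claims in (b) now follow from the identity
$$Y=\big(Y-\operatorname{ev}(Y)[1]\big)+\sum_jh_j[g_j]-\sum_jh_j\big([g_j]-g_j[1]\big).\qquad∎$$

**Example 2.** Let buyer 1 be strong, with $N\ge\max(5,r,|\mathcal M|+2)$. Identify $\mathcal M$ with a subset of $V_1$, and extend $H$ and $[g_0]$ by zero rows. Let $\vec v$ be the vector of buyer 1's values. Use Example 1 with
$$G=\big[\ \vec v-\epsilon^{-1}[g_0]\ \big|\ \epsilon^{-1}H\ \big].$$

Setting $t=0$ in (2) shows that every payment $q(w,s)$ with $k$ samples satisfies
$$T(0,z)=y_*\mathbf 1+y_0\vec v+\epsilon^{-1}\big(Hy-y_0[g_0]\big),\tag{4}$$
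where $y_*$, $y_0$, and the entries of $y$ are polynomials in $z$ of degree at most $k$.

**Lemma 6.** *In Example 2, $K=K_{SP}$ is the least degree of a polynomial solution of $Hy=[g_0]$. In particular, it is finite if and only if $g_0$ lies in the ideal $(g_1,\dots,g_r)$.*

*Proof.* Since buyer 1 is strong, full extraction is possible exactly when some payment $q(w,s)$ has $T=\vec v$ on $\Delta_\epsilon$. This equality is then a polynomial identity. Two rows of (4) outside $\mathcal M$ force $y_*=0$ and $y_0=1$. The remaining rows give $Hy=[g_0]$.

Conversely, a solution $y$ gives $T=\vec v$ by Lemma 3(b), with $y_*=0$, $y_0=1$, and $y'=0$. The last claim follows from Lemma 5. ∎

**Corollary 2.** *Given rational values and an explicit list of the rational vertices of a mixture set, deciding whether $K_{SP}<\infty$ is EXPSPACE-complete. Hardness holds for three-buyer Crémer-McLean sets, and also for the question whether $K<\infty$.*

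*Proof.* Ideal membership over $\mathbb Q$ is EXPSPACE-hard, even with exponents written in unary (Mayr and Meyer, 1982). For such inputs, Example 2 has polynomial size if we take consecutive integer values, uniform $\pi$, and $\epsilon=1/2$. Lemma 6 gives hardness.

The proof of Proposition 2 reduces (1) to ideal membership, which is in EXPSPACE (Mayr, 1989). Real and rational solvability agree, because in each degree the problem is a rational linear system. ∎

### 4.3 The Lower Bound

We describe the ideal by rewriting monomials. A *rule* $\mu\sim\nu$ allows a factor $\mu$ to be replaced by $\nu$, or the reverse. Level $j$ has a set of rules, an entry variable $e_j$, an exit variable $f_j$, and a pair of monomials $(P_j,P_j')$. Replacing a factor $P_j$ by $P_j'$ is a *forward tick*. The reverse is a *backward tick*.

Level 0 has variables $e_0,f_0,c_0,\bar c_0$. Its rules are $e_0\sim c_0^b$ and $\bar c_0^{\,b}\sim f_0$. Its tick is $(c_0,\bar c_0)$.

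Level $j+1$ has eight new variables $e_{j+1},f_{j+1},\alpha,\beta,\gamma,\delta,c,\bar c$. It keeps all earlier rules and adds the following eight.

- **Fill:** $\ e_{j+1}\sim\alpha e_j$, $\quad\alpha P_j\sim\alpha P_j'c$, $\quad\alpha f_j\sim\beta$.
- **Loop:** $\ \beta c\sim\gamma e_j$, $\quad\gamma f_j\sim\beta\bar c$.
- **Drain:** $\ \beta\sim\delta e_j$, $\quad\delta P_j\bar c\sim\delta P_j'$, $\quad\delta f_j\sim f_{j+1}$.

Its only tick is $(P_{j+1},P'_{j+1})=(\gamma P_j,\gamma P_j')$.

One run of level $j$ fills the counter $c$. Level $j$ then runs once for each unit in the counter, and a last run checks that every unit was used. The number of ticks is thus squared at each level. The next lemma, proved in Appendix A.1, shows that there are no shortcuts.

**Lemma 7.** *Let $L_j=b^{2^j}$. There are a set $X_j$ of monomials and a function $\tau:X_j\to\{0,\dots,L_j\}$ with these properties.*

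*(a) $X_j$ is closed under the rules and ticks of level $j$. Rules preserve $\tau$, and a forward tick raises it by one.*

*(b) $X_j$ contains $e_j$ and $f_j$, with $\tau(e_j)=0$ and $\tau(f_j)=L_j$. No other member is divisible by $e_j$ or $f_j$.*

*(c) Rules and forward ticks transform $e_j$ into $f_j$.*

*(d) For $j\ge1$, all members have degree at most $3\sqrt{L_j}$.*

*Proof of Theorem 1.* Add a variable $\zeta$ to the $8\ell+4$ variables of level $\ell$. Let $g_0=e_\ell$. The generators of the ideal are:

- the binomials $\mu-\nu$ for the $8\ell+2$ rules;
- the binomial $P_\ell-\zeta P'_\ell$;
- the monomial $f_\ell$.

For $\mathcal M$, take $1$, $e_0$, $f_0$, and the first $b$ powers of $c_0$ and of $\bar c_0$. At each later level, add the fifteen monomials in the new rules, together with $\alpha P_j'$, $\delta P_j$, $\gamma P_j$, and $\gamma P_j'$. Finally add $\zeta P'_\ell$. Then $|\mathcal M|=2b+19\ell+4\le N/2$.

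Example 2 now has $8\ell+6$ parameters, counting $t$. It is therefore a Crémer-McLean mixture set of dimension $8\ell+7$.

*Sufficiency.* Follow the sequence in Lemma 7(c), multiplying by $\zeta$ at each tick. It leads from $e_\ell$ to $\zeta^Lf_\ell$ through monomials of degree at most $L+3\sqrt L$. Summing consecutive differences writes $e_\ell=\sum_j h_jg_j$ with every $\deg(h_jg_j)\le L+3\sqrt L$. Lemmas 5 and 6 give (b), for every choice of $\pi$ and $\epsilon$.

*The obstruction.* Let $\varphi(g)$ be the sum of the coefficients of $g$ on the monomials $\mu\zeta^{\tau(\mu)}$ with $\mu\in X_\ell$. By Lemma 7(a), $\varphi$ vanishes on all multiples of the binomial generators. By Lemma 7(b), $\varphi(he_\ell)=h(0)$, and $\varphi(hf_\ell)$ is the coefficient of $\zeta^L$ in $h$. Lemma 5(a) therefore gives
$$\varphi\Big(\operatorname{ev}\big(Hy-y_0[e_\ell]\big)\Big)=-y_0(0)\qquad\text{whenever }\deg y<L.\tag{5}$$
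Taking $y_0=1$ and using Lemma 6 shows that $K\ge L$.

For the last sentence of the theorem, take $V_1=\{N+1,\dots,2N\}$, $V_2=V_3=\{1,\dots,N\}$, uniform $\pi$, and $\epsilon=1/2$.

*The revenue loss.* For (a), use the values of Section 3.2, with $\mathcal M$ as the set of rare values. Then $J\ge N/2$. By (3), we can fix $V$ and $\pi$ with $\Phi<(4/N)E[v]$.

Suppose that, along a sequence $\epsilon\to0$, some mechanism with at most $L-1$ samples guarantees $4/N$ on $\mathcal F_\epsilon$. All constants below are independent of $\epsilon$.

Each $T_v$ has degree at most $L$. By Lemma 4, it is bounded by $C$ on the fixed simplex $\Delta_{1/2}$. Norms on a finite-dimensional space are equivalent, so the coefficients of $T$ are $O(1)$.

The rows $v=2$ and $v=4$ of (4) now show that $y_*$ and $y_0$ have coefficients $O(1)$. The rare rows then show that $Hy-y_0[e_\ell]$ has coefficients $O(\epsilon)$. By (5), $y_0(0)=O(\epsilon)$.

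For every common $v$ it follows that
$$T_v(\epsilon,0)-T_2(\epsilon,0)=T_v(0,0)-T_2(0,0)+O(\epsilon)=(v-2)y_0(0)+O(\epsilon)=O(\epsilon).$$
By Lemma 4, the revenue at $D_{\epsilon,0}\in\mathcal F_\epsilon$ is at most $\Phi+O(\epsilon)$. This contradicts the guarantee. Hence (a) holds for all sufficiently small $\epsilon$. ∎

### 4.4 Generic Mixtures

The sets in Theorem 1 are exceptional. For almost all mixture sets, whether $K_{SP}$ is finite is decided by counting.

Call buyer $i$ *active* if $\max V_i>\max_{j\ne i}\min V_j$. Inactive buyers earn nothing in the second-price auction and need no side payments.

**Theorem 2.** *Fix $V$ with $M_i\ge N_i$ for all $i$, and fix $2\le d\le|V|$. Let $r_i=(M_i-N_i)/(d-1)$. The following holds for Lebesgue-almost every choice of $d$ vertices. If $r_i<1$ for some active buyer, then $K_{SP}=\infty$. Otherwise,*
$$\max_{i\text{ active}}\Big\lceil\frac{N_i}{r_i}\Big\rceil-1\ \le\ K_{SP}\ \le\ \max_{i\text{ active}}\Big\lceil\frac{N_i}{\lfloor r_i\rfloor}\Big\rceil-1\ \le\ N-1.$$

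The proof is in Appendix A.2. For a known distribution, the generic Crémer-McLean requirement is $M_i\ge N_i$. Theorem 2 replaces it by $M_i\ge N_i+d-1$, so each unknown mixture weight costs one more profile of opponents' values. The two bounds on $K_{SP}$ coincide when the $r_i$ are integers.

### 4.5 Sample-dependent Prices

When the buyers' value ranges overlap, DSIC allows the winner's price to lie anywhere between her highest losing value and her lowest winning value. The seller can let this price depend on the samples. Unlike a side payment, the price is confined to an interval.

This freedom makes extraction possible on more sets. It also shows that Proposition 2 does not extend to all mechanisms.

**Theorem 3.** *For all integers $\ell\ge1$ and $R\ge2$, there is a three-buyer Crémer-McLean mixture set with*
$$K_{SP}=\infty\qquad\text{and}\qquad R^{2^{2^\ell}}\le K<\infty.$$
*Here $N$ and $d$ are $O(\ell)$ and do not depend on $R$. All values and vertex probabilities are rationals with $O(\log(\ell R))$ bits.*

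The proof is in Appendix A.3.

## 5 Discussion

The small sample bound of Fu et al. depends on the seller being able to rule out mixtures of her candidates. One sample suffices for the $d$ vertices of any Crémer-McLean mixture set. Their convex hull can need doubly exponentially many samples, even for a small fraction of the surplus.

Three questions remain. The coefficient of $d$ in the top exponent of Corollary 1 lies between $1/8$ and $1$. Theorem 1(a) uses a small $\epsilon$ whose bit length we have not bounded, so we obtain short descriptions only for the exact lower bound. Finally, we do not know whether finiteness of $K$ is decidable when no buyer is strong.

## References

Albert, M., Conitzer, V., and Stone, P. (2017). Mechanism design with unknown correlated distributions: Can we learn optimal mechanisms? *AAMAS*.

Aschenbrenner, M. (2004). Ideal membership in polynomial rings over the integers. *Journal of the American Mathematical Society* 17.

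Aznag, A., Bowers, R., Cummings, R., Hartline, J., vonAllmen, M., and Waggoner, B. (2026). Sample complexity of peer prediction. arXiv:2608.16838.

Crémer, J., and McLean, R. (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56.

Fu, H., Haghpanah, N., Hartline, J., and Kleinberg, R. (2014). Optimal auctions for correlated buyers with sampling. *EC*. arXiv:1406.1571.

Fu, H., Haghpanah, N., Hartline, J., and Kleinberg, R. (2021). Full surplus extraction from samples. *Journal of Economic Theory* 193, 105230.

Halmos, P. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics* 17.

Hermann, G. (1926). Die Frage der endlich vielen Schritte in der Theorie der Polynomideale. *Mathematische Annalen* 95.

Kong, Y. (2020). Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*.

Kong, Y. (2026). Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.

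Lipton, R. (1976). The reachability problem requires exponential space. Yale University, Research Report 62.

Lopomo, G., Rigotti, L., and Shannon, C. (2018). Uncertainty and robustness of surplus extraction. arXiv:1811.01320.

Mayr, E. (1989). Membership in polynomial ideals over Q is exponential space complete. *STACS*.

Mayr, E., and Meyer, A. (1982). The complexity of the word problems for commutative semigroups and polynomial ideals. *Advances in Mathematics* 46.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.

## A Missing Proofs

### A.1 Proof of Lemma 7

Let $X_0$ consist of $e_0$, $f_0$, and the monomials $c_0^a\bar c_0^{\,\bar a}$ with $a+\bar a=b$. Set $\tau$ to $0$, $b$, and $\bar a$, respectively. Properties (a)–(c) are immediate.

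Given level $j$, write $L=L_j$. The table defines $X_{j+1}$ and the new function $\tau$. In it, $\mu$ ranges over $X_j$, and $a,\bar a$ range over nonnegative integers.

| Monomial | Constraint | New value of $\tau$ |
|---|---|---|
| $e_{j+1}$ | | $0$ |
| $\alpha\mu c^a\bar c^{\,\bar a}$ | $a+\bar a=\tau(\mu)$ | $\bar aL$ |
| $\beta c^a\bar c^{\,\bar a}$ | $a+\bar a=L$ | $\bar aL$ |
| $\gamma\mu c^a\bar c^{\,\bar a}$ | $a+\bar a=L-1$ | $\bar aL+\tau(\mu)$ |
| $\delta\mu c^a\bar c^{\,\bar a}$ | $a+\bar a=L-\tau(\mu)$ | $(L-a)L$ |
| $f_{j+1}$ | | $L^2$ |

Property (b) and the range of $\tau$ can be read from the table.

For (a), earlier rules change only $\mu$ and preserve $\tau(\mu)$. A side of a new rule that contains $e_j$ or $f_j$ can divide a listed monomial only if $\mu=e_j$ or $\mu=f_j$, respectively, by (b) at level $j$. The new rules therefore act as follows, in both directions.

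- The rule $e_{j+1}\sim\alpha e_j$ applies with $a=\bar a=0$, and both sides have value $0$. The rule $\delta f_j\sim f_{j+1}$ also applies with $a=\bar a=0$, and both sides have value $L^2$.
- The rule $\alpha P_j\sim\alpha P_j'c$ changes $a$ and $\tau(\mu)$ by the same amount and fixes $\bar a$.
- The rules $\alpha f_j\sim\beta$ and $\beta\sim\delta e_j$ apply with $a+\bar a=L$, where $\bar aL=(L-a)L$.
- The rule $\beta c\sim\gamma e_j$, read left to right, lowers $a$ by one and keeps the value $\bar aL$.
- The rule $\gamma f_j\sim\beta\bar c$, read left to right, raises $\bar a$ by one. Both sides have value $\bar aL+L$, in terms of the old $\bar a$.
- The rule $\delta P_j\bar c\sim\delta P_j'$ changes $\bar a$ and $\tau(\mu)$ by opposite amounts and fixes $a$.

Each move respects the constraints and preserves the new $\tau$. The new tick acts only in the $\gamma$ row, where a forward tick raises $\tau(\mu)$ by one. This proves (a).

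For (c), a run of level $j$ has exactly $L$ forward ticks. One run in state $\alpha$ turns $e_{j+1}$ into $\beta c^L$. Then $L$ runs in state $\gamma$ give $\beta\bar c^{\,L}$, using only forward ticks of level $j+1$. One run in state $\delta$ gives $f_{j+1}$.

For (d), the maximum degree is $b$ at level 0, and it increases by at most $L_j+1$ at level $j+1$. The claim follows from $2b+1\le3b$ and from $3\sqrt L+L+1\le3L$ for $L\ge4$. ∎

### A.2 Proof of Theorem 2

Fix an active buyer and drop the index $i$. Let $S_k$ be the space of homogeneous polynomials of degree $k$ in the mixture weights $\theta_1,\dots,\theta_d$.

For any $N\times M$ matrix $A$ of linear forms, let $\operatorname{Im}A=A\,S_k^M\subseteq S_{k+1}^N$. Define
$$\lambda_A=\mathbf 1^\top A\mathbf 1,\qquad (u_A)_v=\sum_wA_{vw}(v-\max w)^+.$$
Let $A=\sum_j\theta_jA^j$, where $A^j$ is the probability matrix of the $j$th vertex. Homogenizing (1) shows that $k$ samples suffice for this buyer exactly when
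$$\lambda_A^k\,u_A\in\operatorname{Im}A.\tag{6}$$
Rescaling the $A^j$ by positive numbers is a change of the variables $\theta$ and does not affect (6). We may therefore ignore their normalization when discussing null sets.

Call $A$ *onto* if $\operatorname{Im}A=S_{k+1}^N$. If one matrix is onto, then almost all are, and (6) holds for almost all $A$. The first step is a converse.

**Step 1. If $d\le M$ and (6) holds on a set of positive measure, then some matrix is onto.**

Let $\rho$ be the largest possible dimension of $\operatorname{Im}A$. Condition (6) is a linear system whose coefficients are polynomials in those of $A$. The minors of order $\rho+1$ of its augmented matrix vanish on a set of positive measure, and hence identically. So (6) holds whenever $\dim\operatorname{Im}A=\rho$.

Choose $A_0$ with $\dim\operatorname{Im}A_0=\rho$ such that the entries of $\mathbf 1^\top A_0$ span $S_1$. Both conditions are generic, since $d\le M$. For invertible constant matrices $\Lambda$ and $U$, applying (6) to $A=\Lambda A_0U$ gives
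$$\lambda_A^k\,\Lambda^{-1}u_A\in\operatorname{Im}A_0 .$$
By continuity, this also holds for singular $U$.

Because the buyer is active, there is a profile $w$ for which $\Gamma=\operatorname{diag}\big((v-\max w)^+\big)$ is not a scalar matrix. Let $U$ have an arbitrary real vector $y$ in column $w$ and zeros elsewhere. Let $\Lambda=I+\kappa\,\xi\mathbf 1^\top$, where $\mathbf 1^\top\xi=0$. With $\lambda=\mathbf 1^\top A_0y$, we obtain
$$\lambda^k\,(I-\kappa\,\xi\mathbf 1^\top)\,\Gamma\,(I+\kappa\,\xi\mathbf 1^\top)\,A_0y\in\operatorname{Im}A_0\qquad\text{for all }\kappa\in\mathbb R.$$
The coefficient of $\kappa^2$ is $-(\mathbf 1^\top\Gamma\xi)\,\lambda^{k+1}\xi$, so this vector lies in $\operatorname{Im}A_0$.

The vectors $\xi\perp\mathbf 1$ with $\mathbf 1^\top\Gamma\xi\ne0$ span $\mathbf 1^\perp$. The form $\lambda$ ranges over $S_1$, so the powers $\lambda^{k+1}$ span $S_{k+1}$. Thus $\operatorname{Im}A_0$ contains every vector whose entries sum to zero. Since $\mathbf 1^\top A_0Q$ takes every value in $S_{k+1}$, the matrix $A_0$ is onto.

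**Step 2. The lower bounds.**

Suppose $r<1$. Discarding vertices only helps the seller, so we may assume $d=M-N+2\le M$. The complex matrices of rank less than $N$ form an algebraic cone of codimension $M-N+1=d-1$. Hence every $A$ has rank less than $N$ at some nonzero $\theta\in\mathbb C^d$. Evaluating at that point shows that $A$ is not onto. By Step 1, for each $k$, condition (6) fails almost everywhere.

Suppose $r\ge1$, so that $d\le M$. If $A$ is onto, then $M\dim S_k\ge N\dim S_{k+1}$. This reads $M(k+1)\ge N(k+d)$, or $k+1\ge N/r$. Step 1 gives the stated lower bound.

**Step 3. The upper bound.**

Consider the $N'\times(N'+d-1)$ banded matrix with $(a,j)$ entry $\theta_{j-a+1}$, where indices outside $1,\dots,d$ give zero. The maximal minor on columns $j_1<\dots<j_{N'}$ has diagonal term $\prod_a\theta_{j_a-a+1}$. Every monomial of degree $N'$ arises in this way exactly once.

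Give $\theta_j$ the weight $j^2$. By the rearrangement inequality, the diagonal term is the unique term of least weight in its minor. The minors are therefore linearly independent, and so they span $S_{N'}$. By Cramer's rule, each minor times each unit vector is a polynomial combination of the columns. The banded matrix is thus onto whenever $k+1\ge N'$.

Split the $N$ rows into at most $\lfloor r\rfloor$ groups of size at most $\lceil N/\lfloor r\rfloor\rceil$. Give each group a banded block on its own columns. This uses at most $N+\lfloor r\rfloor(d-1)\le M$ columns. The resulting matrix is onto for $k=\lceil N/\lfloor r\rfloor\rceil-1$. ∎

### A.3 Proof of Theorem 3

**The ideal.** Take level $\ell$ with $b=2$. Write $e,f,P,P'$ for its entry, exit, and tick, and let $L=2^{2^\ell}$. Add a variable $\zeta$. Let $\mathcal I$ be generated by the binomials of the rules, by $P-RP'$, by $\zeta^2$, and by $z_af$ for every variable $z_a\ne\zeta$. Put $g_0=f/2+\zeta e$.

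By Lemma 7(c), $e\equiv R^Lf$ modulo $\mathcal I$. So for every polynomial $\psi(z)$,
$$g_0-\psi f\equiv\big(\tfrac12-\psi(0)\big)f+\big(R^L-\partial_\zeta\psi(0)\big)\zeta f\pmod{\mathcal I}.$$

For $j=0,1$, consider the functional that sends $\mu\zeta^j$ to $R^{-\tau(\mu)}$ for $\mu\in X_\ell$, and sends all other monomials to zero. Both functionals vanish on $\mathcal I$, by Lemma 7(a) and (b). They show that $f$ and $\zeta f$ are linearly independent modulo $\mathcal I$. Therefore
$$g_0-\psi f\in\mathcal I\iff\psi(0)=\tfrac12\ \text{ and }\ \partial_\zeta\psi(0)=R^L.\tag{7}$$

**The auction.** Build $\mathcal M$ and $H$ as in Section 4.2. The matrix $H$ has $O(\ell)$ rows and columns. Choose $N=O(\ell)$ large enough that $N\ge|\mathcal M|+3$ and $H$ has at most $2N-2$ columns. Let
$$V_1=\{2N,3N,\dots,(N+1)N\},\quad V_2=\{1,\dots,N-1,\,2N+1\},\quad V_3=\{1,\dots,N\}.$$
Identify $\mathcal M$ with a subset of $V_1$ that omits the three lowest values. Let $\chi$ be the indicator vector of $v>2N$. Use Example 1 with uniform $\pi$, $\epsilon=1/2$, and
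$$G=\big[\ \vec v-[g_0]\ \big|\ \chi-[f]\ \big|\ H\ \big].$$

Efficiency gives the item to buyer 1, except when she has her lowest value and buyer 2 has his top value. Charging buyer 2 the price $2N+1$ in that case is DSIC and leaves him no utility. Only buyer 1 remains to be considered.

With this allocation, her DSIC payment rules consist of a side payment $q(w,s)$ plus a price for winning. The price can be taken to be $2N$ when buyer 2's value is not the top one. Otherwise it is $2N+Nh(w,s)$, for an arbitrary $h(w,s)\in[0,1]$.

Profiles with buyer 2's top value are unperturbed and have total probability $1/N$. Let $\Psi(t,z)$ be the expectation of $h$ conditional on these profiles. It does not depend on $v$. The possible functions $\Psi$ are exactly the expectations of $[0,1]$-valued functions of the samples. Full extraction means that
$$T=\vec v-2N\mathbf 1-\Psi\chi.\tag{8}$$

Write $\psi(z)=\Psi(0,z)$, and compare (8) with (2) at $t=0$. The vectors $\mathbf 1,\vec v,\chi$ are linearly independent on the three lowest rows. Hence $y_*=-2N$, and the first two columns of $G$ have multipliers $1$ and $-\psi$. The other rows then give $Hy=[g_0]-\psi[f]$, so $g_0-\psi f\in\mathcal I$.

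Conversely, suppose this membership holds. Lemma 5(b) supplies $y$, and the difference $(\psi-\Psi)\chi$ has the form $ty'$. Lemma 3(b) then realizes (8) with finitely many samples. So a price rule can be completed to full extraction exactly when $\psi$ satisfies the two conditions in (7).

**The number of samples.** In a second-price auction $h$ is constant, so these conditions fail. Thus $K_{SP}=\infty$.

Set all parameters other than $\zeta$ to zero. Moving $\zeta$ away from $0$ changes the distribution of one sample by at most $\zeta$ in total variation. The mean of a $[0,1]$-valued function of $k$ samples therefore changes by at most $k\zeta$. By (7), $K\ge R^L$.

Finally, scaling down a one-sample unbiased estimator of $\zeta$ gives a coin with heads probability $1/2+\kappa\zeta$, for some $\kappa>0$. For odd $k$, the majority of $k$ such coins has mean $1/2$ at $\zeta=0$. Its slope there is
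$$\kappa\,k\binom{k-1}{(k-1)/2}2^{-(k-1)},$$
which tends to infinity with $k$. Choose $k$ so that the slope is at least $R^L$. Let $h$ be the probability, given the samples, of a majority of heads, mixed with the constant $1/2$ so that the slope is exactly $R^L$. This price rule satisfies the conditions in (7). Hence $K<\infty$. ∎
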